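# Metropolis Adjustment with Vanishing Rejection in the Tails: An Elementary Proof of the Stramer–Tweedie Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the target and candidate densities of a Metropolis-Hastings algorithm are positive and continuous, and that the rejection probability vanishes at infinity. A theorem of Stramer and Tweedie (1999) states that the algorithm is then geometrically or uniformly ergodic whenever the candidate chain is. Their proof uses both directions of the drift characterizations of these two properties. We give one short proof of both statements, using nothing beyond Fatou's lemma and Hölder's inequality. It does not require a locally bounded drift function, and we show by example that none need exist. Under explicit tail and local boundedness conditions on the target and the candidate, the method also gives a direct proof of uniform ergodicity for self-targeting algorithms.

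**Keywords:** Metropolis-Hastings algorithms, Markov chain Monte Carlo, drift conditions, geometric ergodicity, uniform ergodicity, self-targeting candidates

**AMS Subject Classification:** 60J05, 60J22, 65C05

## 1. Introduction

The Metropolis-Hastings (M-H) algorithm gives a candidate Markov chain a prescribed invariant distribution by rejecting some of its moves. When the candidate has been designed to converge quickly, one wants to know that the rejections do not spoil this. Theorem 3.1 of Stramer and Tweedie (1999), on which their analysis of diffusion-based candidates rests, gives such a guarantee. In this paper we prove it from first principles.

Let $\pi$ be a positive probability density on $\mathbb R$, and let $Q$ be a Markov kernel with density $q(x,y)$. We also write $\pi$ for the corresponding measure, and use the notation $\pi(f)=\int f\,d\pi$ and $Qf(x)=\int Q(x,dy)f(y)$. The M-H kernel $P$ is given by

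$$Pf(x)=\int p(x,y)f(y)\,dy+r(x)f(x), \tag{1}$$

where the density of accepted moves and the rejection probability are

$$p(x,y)=\pi(y)\min\Big\{\frac{q(x,y)}{\pi(y)},\frac{q(y,x)}{\pi(x)}\Big\},\qquad r(x)=1-\int p(x,y)\,dy. \tag{2}$$

Since $\pi(x)p(x,y)$ is symmetric, $\pi$ is invariant for $P$.

Write $\|\xi\|=\sup_{|g|\le1}|\xi(g)|$ for a signed measure $\xi$. The kernel $Q$ is *geometrically ergodic* if, for some probability measure $\nu$, some $\rho\in(0,1)$ and some finite function $M$,

$$\|Q^n(x,\cdot)-\nu\|\le M(x)\rho^n,\qquad x\in\mathbb R,\ n\ge0. \tag{3}$$

It is *uniformly ergodic* if $M$ can be chosen bounded. We take $M$ to be measurable and at least $1$, as we may on replacing it by $1\vee\sup_n\rho^{-n}\|Q^n(x,\cdot)-\nu\|$.

The theorem says that both properties pass from $Q$ to $P$ when $\pi$ and $q$ are positive and continuous and $r(x)\to0$ as $|x|\to\infty$. To prove it, Stramer and Tweedie take a function $V\ge1$, bounded on compact sets, with

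$$QV\le\lambda V+b_0\mathbb 1_C \tag{4}$$

for some $\lambda\in(0,1)$, $b_0<\infty$ and compact $C$. They carry this drift condition over to $P$ by observing that, since $p\le q$,

$$PV\le QV+rV. \tag{5}$$

Their argument is brief because the passage from (3) to (4), and the passage back for $P$, are quoted from Meyn and Tweedie (1993): Theorem 15.0.1 in the geometric case and Theorem 16.0.2 in the uniform case. Behind these results lie the theory of small sets, the splitting construction and the renewal theorem of Kendall (1959). The short proof of Harris' theorem by Hairer and Mattingly (2011) simplifies the passage from drift to convergence, but does not address the construction of $V$. There is also a gap to be closed, since $V$ cannot always be taken bounded on compact sets (Section 2).

Recent work uses the same transfer of drift functions. Kim and Rao (2026) apply it to spectral gaps for reversible candidates, taking a drift condition as a hypothesis, and Dobson *et al.* (2026) apply it to an implicit Langevin scheme. Liu *et al.* (2026) study when a failure of geometric ergodicity is inherited. We know of no earlier proof of the theorem that starts from (3) and avoids the general theory.

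We keep the inequality (5) and replace everything quoted by two short computations. The first builds $V$ from a linear recursion. The second bounds $P$, on functions of mean zero, by a positive kernel that loses mass on $C$. No stopping times, coupling, splitting or renewal theory are needed, and the uniform case requires no separate argument.

Both computations have antecedents. The existence of drift functions is classical (Nummelin and Tuominen (1982); Meyn and Tweedie (1993), Chapter 15), and the series we use is of the kind that appears in Kendall's theorem. Subtracting a minorizing measure goes back to Doeblin; see Nummelin (1984). Applying Hölder's inequality to a fractional power of $V$ is familiar from coupling proofs (Butkovsky (2014); Qin (2024), Theorem 1.3.5), and the truncation we use to show $\pi(V)<\infty$ is standard. Our contribution is the direct positivity argument in Proposition 3.2 and the comparison kernel in Proposition 3.3.

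## 2. Drift Functions Need Not Be Locally Bounded: An Example

This example explains the form of drift condition used below. No later proof depends on it.

Let $\pi$ be the $N(0,1)$ density, and let $q_0(x,\cdot)$ be the $N(x/2,3/4)$ density, so that $\pi(x)q_0(x,y)$ is symmetric. For $k\ge2$ choose continuous functions with $0\le w_k\le w_k(1/k)=1/k$, supported in disjoint subintervals of $(0,1)$ of length at most $9^{-k}$. Set

$$q(x,y)=\Big(1-\sum_k w_k(x)\Big)q_0(x,y)+\sum_k w_k(x)\,\pi(y-3^k).$$

The sums converge uniformly, so $q$ is continuous, and $0<q\le1$. Moves between points outside $[0,1]$ are always accepted, so $r(x)\le Q(x,[0,1])\to0$ as $|x|\to\infty$.

Put $S=\sum_k3^kw_k$ and $U(x)=1+|x|+2S(x)$. Since $\int q(x,y)|y|\,dy\le|x|/2+1+S(x)$ and $QS\le\int S(y)\,dy\le1/6$, we have $QU\le U/2+2$. By Theorem 1.2 of Hairer and Mattingly (2011), this inequality implies (3), with $M$ a multiple of $U$, provided that on each sublevel set of $U$ the measures $Q(x,\cdot)$ dominate a common nonzero measure. They do, because these sets are bounded. Thus $Q$ is geometrically ergodic.

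Now let $V\ge1$ be any finite function satisfying (4), and put $v(t)=\inf_{y\ge t}V(y)$. For large $t$ and all $x\ge3t$ we have $Q(x,[t,\infty))\ge\sqrt\lambda$, so (4) gives $v(3t)\ge v(t)/\sqrt\lambda$. Hence $v(3^k)$ grows at least geometrically, and

$$\lambda V(1/k)+b_0\ge QV(1/k)\ge\frac{v(3^k)}{2k}\to\infty.$$

Every such $V$ is therefore unbounded on $[0,1]$.

## 3. Linking the Convergence of Candidate and Adjusted Chains

We prove the theorem in a slightly sharper form, in which the same function $M$ serves for both chains.

THEOREM 3.1. *Let $\pi$ and $q$ be positive and continuous on $\mathbb R$ and $\mathbb R^2$ respectively, and let $r(x)\to0$ as $|x|\to\infty$. If $Q$ satisfies (3), then there are $R<\infty$ and $\gamma<1$ such that*

$$\|P^n(x,\cdot)-\pi\|\le R\,M(x)\gamma^n,\qquad x\in\mathbb R,\ n\ge0.$$

*In particular, $P$ inherits from $Q$ both (i) geometric ergodicity and (ii) uniform ergodicity.*

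We first pass from convergence to drift.

PROPOSITION 3.2. *If a Markov kernel $Q$ satisfies (3), then there are $\lambda\in(0,1)$, a bounded set $D$ with $\nu(D)>0$, and a function $V\ge1$ with $V/M$ bounded, such that $QV\le\lambda(V+\mathbb 1_D)$.*

**Proof:** Choose $m$ so that $D=\{x:|x|\le m,\ M(x)\le m\}$ has $\nu(D)>0$. For $1<z<1/\rho$ put $c=\nu(D)/(z-1)$, and define bounded functions by

$$V_0=c,\qquad V_{n+1}=zQV_n-\mathbb 1_D.$$

Since $zc=c+\nu(D)$, induction and (3) give

$$V_n(x)=c+\sum_{k=0}^{n-1}z^k\big[\nu(D)-Q^k(x,D)\big],\qquad |V_n-c|\le\frac{M}{1-z\rho}. \tag{6}$$

As $z\downarrow1$ we have $c\to\infty$, so we can fix $z$ with $c\ge1+m/(1-z\rho)$. Then $V_n\ge1$ on $D$ for every $n$. Off $D$ we have $V_{n+1}=zQV_n$, so by induction $V_n\ge1$ everywhere.

Let $V=\liminf_nV_n$. Then $V\ge1$, the ratio $V/M$ is bounded by (6), and Fatou's lemma gives $zQV\le V+\mathbb 1_D$. Take $\lambda=1/z$. ■

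We next pass from drift to convergence, allowing $V$ to be unbounded on $C$.

PROPOSITION 3.3. *Let $P$ be a Markov kernel with invariant probability measure $\pi$. Suppose that a set $C$ with $\pi(C)>1/2$, a finite function $V\ge1$, and constants $\varepsilon,\kappa\in(0,1)$ and $B\ge0$ satisfy*

*(a) $PV\le\kappa V+BV\mathbb 1_C$;*

*(b) $P(x,\cdot)\ge\varepsilon\pi(\cdot\cap C)$ for $x\in C$;*

*(c) $\pi(V\mathbb 1_C)<\infty$.*

*Then there is $\gamma<1$ such that $\|P^n(x,\cdot)-\pi\|\le2V(x)\gamma^n$ for all $x$ and $n$.*

**Proof:** By (a), $P(V\wedge t)\le(\kappa V)\wedge t+BV\mathbb 1_C$ for every $t>0$. Integrating against the invariant measure gives

$$\pi\big(V\wedge t-(\kappa V)\wedge t\big)\le B\,\pi(V\mathbb 1_C).$$

The integrand is nonnegative and tends to $(1-\kappa)V$ as $t\to\infty$, so $\pi(V)<\infty$ by (c) and Fatou's lemma.

Define a kernel $K$ by $K(x,\cdot)=P(x,\cdot)$ for $x\notin C$, and

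$$K(x,\cdot)=\big[P(x,\cdot)-\varepsilon\pi(\cdot\cap C)\big]+\varepsilon\pi(\cdot\cap C^c),\qquad x\in C. \tag{7}$$

By (b), both terms of this sum are nonnegative measures. Their difference is $P(x,\cdot)-\varepsilon\pi$, so $|Pf|\le K|f|$ for every bounded $f$ with $\pi(f)=0$. Since $Pf$ is again bounded with mean zero, iteration gives

$$|P^nf|\le K^n|f|. \tag{8}$$

Off $C$ we have $K1=1$ and $KV\le\kappa V$. On $C$ we have $K1=\eta$ and $KV\le LV$, where

$$\eta=1-\varepsilon\big(2\pi(C)-1\big)<1,\qquad L=1+B+\pi(V).$$

Fix $\theta\in(0,1)$ so small that $\eta^{1-\theta}L^\theta<1$. By Hölder's inequality,

$$K(V^\theta)\le(K1)^{1-\theta}(KV)^\theta\le\gamma V^\theta,\qquad \gamma=\max\{\kappa^\theta,\eta^{1-\theta}L^\theta\}<1. \tag{9}$$

If $|g|\le1$, then $f=g-\pi(g)$ satisfies $|f|\le2V^\theta$. Hence (8) and (9) give $|P^ng-\pi(g)|\le2\gamma^nV^\theta\le2\gamma^nV$. ■

**Proof of Theorem 3.1:** Take $V$, $\lambda$ and $D$ from Proposition 3.2, and fix $\kappa\in(\lambda,1)$. Choose a compact interval $C\supseteq D$ such that $\pi(C)>1/2$ and $r\le\kappa-\lambda$ off $C$. By (5),

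$$PV\le(\lambda+r)V+\mathbb 1_D\le\kappa V+2V\mathbb 1_C,$$

which is (a). By positivity and continuity there is $\varepsilon\in(0,1)$ with

$$q(x,y)\ge\varepsilon\pi(y),\qquad x,y\in C. \tag{10}$$

By (2) the same bound holds for $p(x,y)$, which gives (b). For any $x\in D$, (10) also gives $\varepsilon\pi(V\mathbb 1_C)\le QV(x)<\infty$, which is (c). Proposition 3.3 now applies, and since $V/M$ is bounded the theorem follows. ■

The saving in Proposition 3.3 comes from knowing $\pi$ in advance, as one always does for an M-H chain. Functions of mean zero do not notice when $\varepsilon\pi$ is subtracted from $P(x,\cdot)$. The subtraction removes mass $\varepsilon\pi(C)$ inside $C$ and costs at most $\varepsilon\pi(C^c)$ outside, so there is a net gain once $\pi(C)>1/2$.

Some authors allow $M$ in (3) to be infinite on a null set. The proof covers this convention too, because it only needs $V$ to be finite almost everywhere and on $D$.

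## 4. Uniform Convergence for Self-Targeting Candidates

Stramer and Tweedie apply their theorem to discretized diffusions, quoting the ergodicity of the candidate from a companion paper. For their uniform ergodicity results with exponential-type tails, Proposition 3.3 allows us to bypass the candidate chain.

Given a drift coefficient $b$, a diffusion coefficient $\sigma$ and a step size $h>0$, the self-targeting candidate from $x$ is $\mu_x+s_xZ$. Here $Z$ has a fixed distribution and, outside a compact interval,

$$\mu_x=xe^{hb(x)/x},\qquad s_x^2=\frac{x\sigma^2(x)}{2b(x)}\big[e^{2hb(x)/x}-1\big]. \tag{11}$$

**Condition T:** The functions $\pi$, $1/\pi$, $\mu_x$, $s_x$ and $1/s_x$ are bounded on compact sets. Moreover, for some $a_0,a_s,a_b,\beta>0$ and $\gamma_s\ge0$ with $\gamma_s+\beta>2$, as $|x|\to\infty$,

$$-\log\pi(x)\sim a_0|x|^\beta,\qquad \sigma^2(x)\sim a_s|x|^{\gamma_s},\qquad b(x)/x\sim-a_b|x|^{\gamma_s+\beta-2}. \tag{12}$$

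The first two relations are Condition A1 of Stramer and Tweedie, read in both tails. In proving their Theorem 4.1 they obtain the third from these and the identity $b=\frac12\sigma^2(\log\pi)'+\sigma\sigma'$. Asymptotic relations cannot in general be differentiated, so we state it as a hypothesis, along with the local bounds. We make no claim under Condition A1 alone. With this qualification, the three cases below correspond to their Theorem 4.1, the uniform part of their Theorem 5.1, and their Theorem 5.2.

THEOREM 4.1. *Under Condition T, the M-H chain is uniformly ergodic in each of the following cases:*

*(i) $Z$ is standard normal and $\beta>2$;*

*(ii) $Z$ has a scaled $t$ distribution and $\beta\ge2$;*

*(iii) $Z$ has a scaled $t$ distribution, and $s_x$ is replaced by its minimum with a positive constant.*

**Proof:** By (11) and (12), $\mu_x\to0$ and $s_x^2\sim a_s|x|^{2-\beta}/(2a_b)$. In each case, therefore, the location and scale of the candidate are bounded, and the reciprocal of the scale grows at most polynomially. Hence there is a compact interval $I$ with $Q(x,I)\ge1/2$ for all $x$, and $q(x,y)/\pi(y)$ grows at most polynomially in $|x|$, uniformly over $y\in I$.

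Again uniformly over $y\in I$, the quantity $-\log q(y,x)$ is $O(x^2)$ in case (i) and $O(\log|x|)$ otherwise. It is thus $o(|x|^\beta)$, so $q(y,x)/\pi(x)\ge\exp(a_0|x|^\beta/2)$ for large $|x|$. By (2), $p(x,y)=q(x,y)$ for all $y\in I$ and all $x$ outside some compact interval $C\supseteq I$ with $\pi(C)>1/2$.

Take $V=2-\mathbb 1_I$. Then $PV\le\frac32=\frac34V$ off $C$, and $PV\le2V$ everywhere, so (a) of Proposition 3.3 holds. The local bounds give (10), and hence (b). Since $V$ is bounded, (c) holds and the resulting convergence is uniform. ■

## 5. Multi-Dimensional and Discontinuous Candidates

The proof of Theorem 3.1 uses continuity and the real line only to choose $D$ and $C$ and to obtain (10). Let $\pi>0$ and $q$ be densities with respect to a $\sigma$-finite measure on any measurable space, and let (3) hold with $M\ge1$ measurable. Suppose that the space is an increasing union of measurable sets $C_j$ with

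$$\inf_{x,y\in C_j}\frac{q(x,y)}{\pi(y)}>0\quad\text{for each }j,\qquad \sup_{x\notin C_j}r(x)\to0\quad\text{as }j\to\infty.$$

Take $D=C_m\cap\{M\le m\}$, and then $C=C_j$ for large $j$. The rest of the proof is unchanged. In particular, Theorem 3.1 holds on $\mathbb R^d$, and continuity may be replaced by the assumption that on each compact set $\pi$ is bounded above and $q$ is bounded away from zero.
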